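# Backtracking to the Optimal Regret: Unimodal Bandits with Peak Predictors and Unknown Slope

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study bandits on a $d$-dimensional convex set whose mean reward may take a new shape in every round. The only prior knowledge is a weighted list of $N$ rules that predict where the peak is. Call a reward $\kappa$-unimodal if moving a fraction $u$ of the way to its peak closes at least a fraction $u/\kappa$ of the gap. We give an anytime algorithm, polynomial in $N$ and $d$, that *i)* has regret $\tilde O(\kappa d\sqrt{T\ln N})$ when one rule is right and *ii)* does so for all $\kappa$ at once, with no knowledge of the slope, the Lipschitz constant or the horizon. We prove that *iii)* this rate is optimal in $\kappa$, $d$, $N$ and $T$ up to logarithmic factors, even for a learner who knows $\kappa$. For concave rewards, a variant *iv)* competes with the best rule at the optimal rate $\tilde\Theta(d\sqrt{T\ln N})$ when no rule is right, and attains the optimal trade-off between trusting a favorite rule and recovering when it fails. The adaptation comes from backtracking along a random walk whose cost is charged only to wrong predictions.**

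***Index Terms*—multi-armed bandits, unimodal, expert advice, bandit convex optimization, resource allocation**

## I. Introduction

An operator who tunes a system often knows more about where its best operating point lies than about the performance curve around it. Kunne, Maggi, Cohen and Xu [1] asked for unimodal bandit algorithms that use such a prior, survive its errors, and need no horizon. Their LSE-backtrack widens the search interval after a suspected mistake, and their heuristic LSE-weight dampens a weight function on the location of the peak. They proved convergence of the former for one fixed univariate reward of known minimum slope, and left the regret of both open.

Their cloud application calls for more than a regret bound in that model. An orchestrator allocates several resources, and the load changes over time. Its prior is therefore a collection of autoscaling rules, each proposing an allocation for the current period. The same reward function may never be seen twice, and its slope is unknown. We ask what a prior on the peak alone is worth in this situation.

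**Main contributions.** We introduce *Weighted Backtracking* (WB). Theorem 1 bounds its regret for every rule and every slope parameter $\kappa$ simultaneously, with an additive term for inaccurate predictions. Theorem 2 gives a matching lower bound, so ignorance of the slope costs only logarithmic factors. Theorem 3 treats concave rewards with arbitrary advice. Together with Theorem 2, it determines the minimax regret of bandit convex optimization with expert advice, and the price of a wrong prior, up to logarithmic factors.

**Paper organization.** Sections II and III give the model and earlier work. Section IV presents WB and the bounds, Section V the concave variant, and Section VI the application. All proofs are in the Appendix.

## II. Our model

The arms form a convex body $\mathcal X\subset\mathbb R^d$. There are finitely many *predictors* $i$, with prior weights $w_i>0$ summing to one. In round $t$ the environment, knowing the past, chooses $f_t:\mathcal X\to[0,1]$ and predictions $y_{t,i}\in\mathcal X$. The learner sees the predictions, plays $x_t$, and observes one reward $Y_t\in[0,1]$. Given everything drawn before it, $Y_t$ has mean $f_t(x_t)$. With $f^*=\max f$, the regret is
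$$R_T=\sum_{t\le T}\big(f_t^*-f_t(x_t)\big).$$

**Assumption 1.** *Every $f_t$ is $G$-Lipschitz for a norm $\|\cdot\|$ in which $\mathcal X$ has diameter at most one. The learner knows neither $G$ nor the norm.*

**Definition 1.** *For $\kappa\ge1$, the error $\varepsilon_\kappa(f,y)$ of a prediction $y$ is the least $\varepsilon\ge0$ such that*
$$f\big((1-u)x+uy\big)-f(x)\ge\frac u\kappa\big(f^*-f(x)-\varepsilon\big)\qquad\forall x\in\mathcal X,\ u\in[0,1].\tag{1}$$
*If this error is zero, $f$ is $\kappa$-unimodal with peak $y$. Predictor $i$ is $\kappa$-exact if $\varepsilon_\kappa(f_t,y_{t,i})=0$ for all $t$.*

In optimization, $\kappa$-unimodality of $f$ is known as quasar-convexity of $-f$ [2], [3]. Concave functions are $1$-unimodal. A univariate unimodal function with slopes between $C_L$ and $C_H$ in absolute value is $(C_H/C_L)$-unimodal, which covers the Lipschitz rewards satisfying the assumptions of [1]. If $f$ is $\kappa$-unimodal with peak $x^*$, Assumption 1 gives
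$$\varepsilon_\kappa(f,y)\le\kappa G\|y-x^*\|.\tag{2}$$

**Problem.** *Determine the smallest regret achievable when some predictor is $\kappa$-exact, and achieve it without knowing $\kappa$ or $T$.*

The letters $c,C$ denote positive absolute constants. The notation $\tilde O$ hides powers of $\ln(\kappa dT)$, but no power of $\ln N$.

## III. Related works

For one fixed univariate reward, LSE [4] and Stochastic Pentachotomy [5] have regret $\tilde O(\sqrt T)$, the latter without knowing the shape of the peak. Like the algorithms of [1], they compare repeated samples of the same function, which our model does not provide.

Bandits with expert advice go back to EXP4 [6], whose weighting scheme we use. For continuous arms and general Lipschitz rewards, the worst-case regret grows as $T^{(d+1)/(d+2)}$; see [7], which also gives instance-dependent improvements. Concave rewards that vary regularly with a context are treated in [8]. The idea of learning only the optimal action as a function of the context appears in [9], for a smooth scalar pricing model.

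For concave rewards, Lattimore [10] bounded the information ratio by $\tilde O(d^4)$. Through minimax duality this corresponds to regret $\tilde O(d^2\sqrt{T\ln N})$ against $N$ experts, with no efficient algorithm; see [11] for a contextual use of that bound. Against a *fixed arm*, second-order methods recently reached $\tilde O(d^{3/2}\sqrt T)$ [12], [13]. Theorem 3 replaces $d^2$ by the optimal $d$. Applied to a grid of constant predictors, it also recovers the exponent $3/2$ for oblivious Lipschitz rewards, though not the running time of [12], [13].

Adaptation is usually expensive under bandit feedback. It is impossible for the smoothness of general continuum-armed problems [14], and generic model selection [15] typically squares an unknown factor such as $\kappa$. Marinov and Zimmert [16] found the trade-off between nested policy classes with finitely many arms. Theorem 2(b) is a counterpart for concave rewards.

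We borrow three further ideas. Scoring a point by a small step toward it from a self-similar "core" distribution is due to Bubeck, Eldan and Lee [17]. Their multidimensional analysis uses nearly log-concave weights, which the predictions of experts need not have. Lemma 1 is a form of outlier removal [18]. Our lower bound starts from the convex functions with which Bakhtiari, Lattimore and Szepesvári [19] showed that the information ratio can be of order $d^2$, up to logarithms.

## IV. Weighted Backtracking

### A. Dampened averages of predictions

Let $m=d+1$. We use barycentric coordinates for a simplex with vertices $\mathbf e_1,\dots,\mathbf e_m\in\mathcal X$, chosen so that
$$\mathcal X\subset\Big\{x\in[-2,2]^m:\ \textstyle\sum_lx_l=1\Big\}.$$
A simplex of maximal volume works by Cramer's rule; see [20] for an efficient construction. For a positive combination $S$ of arms, let $|S|$ be the sum of its coordinates, and let $[S]=S/|S|\in\mathcal X$.

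The algorithm has one input $H\ge1$ besides the prior. A small $H$ expresses strong trust in the heavily weighted predictors. In round $t$ it uses
$$L=10+\ln(mt),\quad \delta=e^{-4L},\quad \sigma=\frac1{12\sqrt L},\quad \lambda=\frac{10^{-6}}{mL^2},\quad\beta=1-\lambda,$$
$$n=\lceil6L/\lambda\rceil,\qquad V=200n^2,\qquad \eta=\min\Big\{1,\sqrt{H/(VLt)}\Big\}.$$
We add the subscript $t$ when needed. These choices satisfy
$$2/\lambda\le e^{2L},\qquad 6n\le e^{3L},\qquad\beta^n\le\lambda\delta/2.\tag{3}$$

Consider a finite set $\mathcal G$ of indices $v$ with weights $p_v>0$ and points $y_v\in\mathcal X$. A *draw from $\mathcal G$* is
$$U=(1-\delta)y_v+\delta\mathbf e_l,$$
where $v\in\mathcal G$ is chosen proportionally to $p_v$ and $l$ is independent and uniform. We call $\mathcal G$ a *group* if every possible draw satisfies $U^\top\Sigma^{-1}U\le40mL$, where $\Sigma=\mathbb E[UU^\top]$.

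**Lemma 1.** *Every nonempty finite weighted set contains a group carrying at least half of its weight. It can be found in polynomial time.*

The *walk* of a group, started at a possibly random arm $X$, is
$$S_0=\beta^{-2n}X,\qquad S_k=\beta S_{k-1}+\xi_kU_k,\qquad Z_k=[S_k].$$
The $U_k$ are draws from the group, and the $\xi_k$ are $\mathcal N(1,\sigma^2)$ variables conditioned on $[\frac12,\frac32]$. They are independent of each other and of $X$. The walk stays near $X$ for $n$ steps and then spreads out. By step $3n$ it has essentially reached the *core* of the group, defined as the law of $[\sum_{h=1}^n\beta^{n-h}\xi_hU_h]$.

To evaluate a member $v$, we imagine one more step, directed at its prediction. Take fresh $\xi'$ and $l'$, and put $U'_v=(1-\delta)y_v+\delta\mathbf e_{l'}$. Then
$$[\beta S_k+\xi'U'_v]=(1-\Lambda_k)Z_k+\Lambda_kU'_v,\qquad\Lambda_k=\frac{\xi'}{\beta|S_k|+\xi'}.$$
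The *gain* of $v$ for a reward function $f$ is
$$\Gamma_k(v)=\mathbb E\big[f\big((1-\Lambda_k)Z_k+\Lambda_kU'_v\big)-f(Z_k)\big].$$

This step can be imitated by slightly changing $\xi_1,\dots,\xi_k$, so it need not be played. For $h\le k$ let
$$Q=\sum_{h\le k}\beta^{2(k-h)}U_hU_h^\top,\qquad b_h=\frac{\xi'}{\beta\sigma}\beta^{k-h}U_h^\top Q^{-1}U'_v,\qquad g_h=\frac{\xi_h-1}\sigma,$$
and define
$$\rho_v=\exp\big(\langle b,g\rangle-\|b\|_2^2/2\big)-1.\tag{4}$$
We set $\rho_v=0$ if $Q$ is singular or $\|b\|_2>1$.

**Lemma 2.** *For every member $v$ of a group, every $n\le k\le3n$ and every measurable $f:\mathcal X\to[0,1]$,*
$$\mathbb E\rho_v^2\le4,\qquad\big|\mathbb E[\rho_vf(Z_k)]-\Gamma_k(v)\big|\le\delta.$$

A single reward thus estimates the gains of all members with constant variance, for steps of relative length $1/\tilde O(d)$.

### B. WB: Algorithm description

Each predictor is split into *copies* $v=(i,a)$, with *stake* $a=a_v\in\{\frac12,\frac14,\dots\}$ and prior weight $W_v=w_ia$. The stake is a guess of $1/\kappa$. In round $t$ the copy predicts $y_v=y_{t,i}$, and it is *awake* if $a\ge1/(2t)$.

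The length of the walk has distribution $\omega$, with $\omega_k=1/(4n)$ for $n\le k<3n$ and $\omega_{3n}=1/2$. Write $\Omega_k=\sum_{k'>k}\omega_{k'}$.

**Algorithm 1** WB, round $t$

1. Give the awake copies probabilities $p_v\propto W_v\exp(\eta_t\sum_{t'<t}s_{t',v})$.
2. While the ungrouped awake copies have mass above $2\eta V$, extract a group from them by Lemma 1. Call the groups $\mathcal G_1,\mathcal G_2,\dots$. If there is none, play any arm and go to step 7.
3. Let $P$ be the grouped mass, $\pi_j=p(\mathcal G_j)/P$, and $\bar a=\sum_{v\text{ grouped}}p_va_v/P$.
4. *{Zoom in}* Pick a grouped $v$ with probability $p_va_v/(P\bar a)$, and draw $X$ from the core of its group.
5. *{Backtrack}* Independently draw $J\sim\pi$ and $k\sim\omega$. Run the walk of $\mathcal G_J$ from $X$, play $x_t=Z_k$, and observe $Y_t$.
6. Let $c_k=4n\bar a\Omega_k$ for $k<3n$, and $c_{3n}=2/\lambda$. For $v\in\mathcal G_j$ compute
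$$z_v=Y_t\Big(\frac{\mathbb 1\{J=j\}}{\pi_j}\big(c_k\rho_v+2a_v\mathbb 1\{k=3n\}\big)-a_v\Big).$$
7. Set the score $s_{t,v}=\min\{z_v,1/\eta\}+\eta V/\pi_j$ for $v\in\mathcal G_j$. Other awake copies score $1$, and sleeping copies score $0$.

Backtracking resolves a conflict between two mixtures of the cores. To keep the variance small, the learner must visit the groups according to $\pi$. To keep the average score at zero, it would have to play the stake-weighted mixture, which is the law of $X$. The walk connects the two using only steps toward predictions. The difference in reward is therefore a sum of gains, and it can be charged to the copies that made those predictions. An exact predictor never pays, whatever $\kappa$ is, because a step toward the peak cannot lower a unimodal reward.

### C. WB: Regret bounds

**Theorem 1.** *Under Assumption 1, WB satisfies, for every $T$, every predictor $i$ and every $\kappa\ge1$,*
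$$\mathbb ER_T\le C\kappa dL_T^{7/2}\sqrt T\Big(\sqrt H+\frac{\ln(8\kappa/w_i)}{\sqrt H}\Big)+CL_T\,\mathbb E\sum_{t\le T}\varepsilon_\kappa(f_t,y_{t,i})+C\kappa G.$$
*With $N$ predictors, round $t$ takes an expected number of arithmetic operations and random draws polynomial in $N$, $d$ and $\ln t$.*

**Corollary 1.1.** *Take the uniform prior on $N\ge3$ predictors and $H=\ln N$. If some predictor is $\kappa$-exact, then $\mathbb ER_T=\tilde O(\kappa d\sqrt{T\ln N})+O(\kappa G)$.*

**Optimality.** The instances in the next theorem are fixed in advance, have Bernoulli rewards, and satisfy Assumption 1 with $G=1$.

**Theorem 2.** *Let $d\ge1$, $\kappa\ge1$, $N\ge(2\kappa d)^C$ and $T\ge(2\kappa d)^C\ln^2N$. Let $\mathcal X$ be a Euclidean ball, with predictors $0,\dots,N$. Consider any algorithm, which may know all these parameters.*

*(a) On some instance with a $\kappa$-exact predictor, $\mathbb ER_T\ge c\,\kappa d\sqrt{T\ln N}$. For $\kappa=1$ this instance is concave.*

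*(b) Let $\kappa=1$, $d\ge2$ and $B\ge d\sqrt T$. Suppose that $\mathbb ER_T\le B$ on all concave instances where predictor $0$ is exact. Then $\mathbb ER_T\ge c\,d^2T\ln N/B$ on some concave instance where another predictor is exact.*

## V. A variant for concave rewards: WB-concave

For concave rewards we can compete with any predictor, however far it is from the peak. No stakes are needed.

**Algorithm 2** WB-concave, round $t$

Use one copy of each predictor, always awake, with $W_i=w_i$. Form the groups and $\pi$ as in Algorithm 1, and replace steps 4–6 by the following.

1. Draw $J\sim\pi$.
2. Generate the walk of $\mathcal G_J$ from $\mathbf e_1$ for $k=3n$ steps, together with $(\xi',l')$. Accept with probability $\Lambda_{3n}/(3\lambda)$, and otherwise repeat this step.
3. Play $x_t=Z_{3n}$. For $v\in\mathcal G_j$ compute
$$z_v=Y_t\Big(\frac{\mathbb 1\{J=j\}}{\pi_j}\Big(\frac{\rho_v}{\Lambda_{3n}}+1\Big)-1\Big).$$

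The acceptance probability lies in $[\frac1{12},1]$ by Lemma 3 below, so the running time remains polynomial.

**Theorem 3.** *Let Assumption 1 hold and let every $f_t$ be concave. For every $T$ and $i$, WB-concave satisfies*
$$\mathbb E\sum_{t\le T}\big(f_t(y_{t,i})-f_t(x_t)\big)\le CdL_T^{7/2}\sqrt T\Big(\sqrt H+\frac{\ln(1/w_i)}{\sqrt H}\Big)+CG.$$

In the range of Theorem 2, the minimax regret of Lipschitz concave bandits with $N$ experts is therefore $\tilde\Theta(d\sqrt{T\ln N})$.

**The price of a wrong prior.** Give weight $1/2$ to a favorite predictor and $1/(2N)$ to each of $N$ others, and let $1\le H\le\ln N$. The regret is $\tilde O(d\sqrt{TH})$ against the favorite and $\tilde O(d\sqrt{T/H}\ln N)$ against the others. By Theorem 2(b), for $d\ge2$ the product $d^2T\ln N$ cannot be improved beyond logarithmic factors at any such $H$.

## VI. Peak predictors for cloud computing

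Consider the reservation problem of [1] with $d$ resources. The orchestrator reserves $x$ from a convex set of feasible allocations, a demand $r_t$ arrives, and only the total cost
$$\sum_{l\le d}\big(x_l+\gamma\mathbb 1\{r_{t,l}>x_l\}\big)$$
is observed. If each demand has a nonincreasing density on $[0,\infty)$, bounded uniformly in $t$, the mean reward is concave and Lipschitz. After rescaling to $[0,1]$, WB-concave performs within $\tilde O(d\sqrt{T\ln N})$ of the best of $N$ autoscaling rules. The demand distribution may change arbitrarily between periods.

For other service metrics, concavity may fail. Suppose that the rewards are $\kappa$-unimodal, and that the best allocation depends on observed features through a known rule, Lipschitz in $q$ unknown bounded parameters. For a given $T$, take a grid of parameters that approximates the rule within $1/T$. By (2) and Theorem 1, the regret is $\tilde O(\kappa d\sqrt{qT}+\kappa G)$. No model of the reward curve is needed, although the grid has size exponential in $q$.

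## VII. Conclusion

A prior on the location of the peak suffices for regret of order $\kappa d\sqrt{T\ln N}$, up to logarithmic factors, and no algorithm does better. Backtracking attains this rate without knowledge of $\kappa$. Our guarantees concern expected regret, and we have not optimized constants or logarithms. It remains open whether the enumeration of the predictors can be replaced by calls to an optimization oracle.

## VIII. Appendix

### A. Proof of Lemma 1

Normalize the total weight to one, and let $A_v=\mathbb E[UU^\top\mid v]$. The $m$ possible draws for $v$ are the columns of $\delta I+(1-\delta)y_v\mathbf 1^\top$, whose determinant is $\delta^{m-1}$. Hence $\det A_v\ge(\delta^2/m)^m$. Also $\operatorname{tr}A_v\le4m$.

For the current set put $A=\sum p_vA_v$, without renormalizing. As long as some member has $\operatorname{tr}(A^{-1}A_v)>18mL$, delete it. Since $p_vA_v\preceq A$, a deleted member has $p_v<1/(18L)<1/4$. By concavity of $\ln\det$, its deletion lowers $\ln\det A$ by more than $18mLp_v$.

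Suppose that the remaining weight falls below $1/2$, and consider the first such moment. Then $\ln\det A$ has dropped by more than $9mL$. It started at most at $m\ln4$, by the trace bound. It is now at least $m\ln(\delta^2/(4m))$, by concavity and because the remaining weight is at least $1/4$. So the drop is at most $m\ln(16m/\delta^2)\le9mL$, a contradiction.

The final set thus has weight at least $1/2$, and its normalized matrix satisfies $\Sigma\succeq A$. Let $\bar U=\mathbb E[U\mid v]$. Then $\bar U^\top\Sigma^{-1}\bar U\le\operatorname{tr}(A^{-1}A_v)\le18mL$. The vector $U-\bar U=\delta(\mathbf e_l-\mathbf 1/m)$ is centered, independent of $v$, and takes $m$ equally likely values. Therefore $(U-\bar U)(U-\bar U)^\top\preceq m\Sigma$, and
$$U^\top\Sigma^{-1}U\le36mL+2m\le40mL.\qquad\square$$

### B. Proof of Lemma 2

We use the matrix Chernoff bound [21]. If $n_0$ independent positive semidefinite $m\times m$ matrices have mean $I$ and norm at most $R$, their sum dominates $n_0I/2$ except with probability at most $me^{-n_0/(8R)}$.

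Apply it to $\Sigma^{-1/2}U_hU_h^\top\Sigma^{-1/2}$ for the last $n_0=\lceil1/(2\lambda)\rceil$ indices $h\le k$, with $R=40mL$. For these indices $\beta^{k-h}\ge1/2$. Except with probability $me^{-1000L}\le\delta/2$, we obtain $Q\succeq\Sigma/(16\lambda)$, and then
$$\|b\|_2^2=\frac{\xi'^2}{\beta^2\sigma^2}\,U_v'^\top Q^{-1}U'_v\le\frac9{4\beta^2}\cdot144L\cdot16\lambda\cdot40mL\le1.$$
The event on which $\rho_v$ is set to zero therefore contributes at most $\delta/2$ to the bias.

Outside this event, condition on $X$, the $U_h$, $\xi'$ and $l'$. This fixes $b$. The vector $g$ follows the standard Gaussian law $\mu$ conditioned on the cube $\mathcal B=[-6\sqrt L,6\sqrt L]^k$. The smaller cube $\mathcal B'=[-5\sqrt L,5\sqrt L]^k$ satisfies $1-\mu(\mathcal B')\le2ke^{-12L}\le e^{-9L}$ by (3). In particular $\mu(\mathcal B)\ge1/2$, so
$$\mathbb E\rho_v^2\le2\big(e^{\|b\|_2^2}-1\big)\le4.$$

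Write $F(g)=f(Z_k)$ on $\mathcal B$, and $F=0$ elsewhere. The Gaussian shift formula gives
$$\int F(g)(\rho_v+1)\,d\mu=\int F(g+b)\,d\mu.$$
Replacing $g$ by $g+b$ adds $\sigma\sum_hb_h\beta^{k-h}U_h=\xi'U'_v/\beta$ to $S_k$. For $g\in\mathcal B'$ we have $g+b\in\mathcal B$, and so $F(g+b)=f([\beta S_k+\xi'U'_v])$. Both functions take values in $[0,1]$. The conditional bias is thus at most $(1-\mu(\mathcal B'))/\mu(\mathcal B)\le\delta/2$. $\square$

### C. Two auxiliary lemmas

**Lemma 3.** *Consider the walk of a group $\mathcal G$ with core $\nu$. Let $f$ satisfy Assumption 1, and put $\varphi_k=\mathbb Ef(Z_k)$. Then:*

*(i) $\Lambda_k\le3\lambda$ for all $k$, and $\Lambda_{3n}\ge\lambda/4$;*

*(ii) $|\varphi_n-\mathbb Ef(X)|\le G\delta$, and $|\varphi_k-\int f\,d\nu|\le G\delta$ for $k\in\{3n,3n+1\}$;*

*(iii) $\sum_{v\in\mathcal G}p_v\Gamma_k(v)=p(\mathcal G)(\varphi_{k+1}-\varphi_k)$.*

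*Proof.* By induction, $\frac1{2\lambda}\le|S_k|\le\beta^{k-2n}+\frac3{2\lambda}$. The upper bound is at most $2/\lambda$ for $k\ge2n$. The denominator of $\Lambda_k$ obeys the same bounds as $|S_{k+1}|$, which gives (i).

The arm $Z_n$ is a convex combination in which the points other than $X$ have total weight at most $\frac3{2\lambda}\beta^n\le\delta$. For $k\ge3n$, write $S_k=\beta^nS_{k-n}+S'$, where $[S']\sim\nu$. Here $|\beta^nS_{k-n}|\le\delta$ and $|S_k|\ge1$, so $\|Z_k-[S']\|\le\delta$. This gives (ii).

If $v$ is drawn proportionally to $p_v$, the imagined step has the law of the next step of the walk. This is (iii). $\square$

Let $\mathbb E_t$ condition on the past, on $f_t$ and on the current predictions. Put $\gamma_t=G/t^2+1/t$. If $H>V_TL_TT$, the bounds of Theorems 1 and 3 exceed $T$ and are trivial. We therefore assume $H\le V_TL_TT$.

**Lemma 4.** *Suppose that, in every round of either algorithm,*
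$$\mathbb E_tz_v^2\le V/\pi_j\quad(v\in\mathcal G_j),\qquad\sum_{v\text{ grouped}}p_v\mathbb E_tz_v\le\gamma_t.\tag{5}$$
*Then $\mathbb E_ts_{t,v}\ge\mathbb E_tz_v$ for grouped $v$. Moreover, for every copy $v$,*
$$\mathbb E\sum_{t\le T}s_{t,v}\le\sqrt{V_TL_TT}\Big(12\sqrt H+\frac{\ln(1/W_v)}{\sqrt H}\Big)+\sum_{t\le T}\gamma_t.$$

*Proof.* The first claim follows from $(z-1/\eta)_+\le\eta z^2$.

Each extraction at least halves the ungrouped mass, and $\eta V\ge t^{-1/2}$. So there are at most $L$ groups. Each has $\pi_j\ge p(\mathcal G_j)>\eta V$. Consequently $\eta s_{t,v}\le2$ for all copies, and for $v\in\mathcal G_j$,
$$\mathbb E_ts_{t,v}\le\mathbb E_tz_v+\eta V/\pi_j,\qquad\mathbb E_ts_{t,v}^2\le2V/\pi_j+2.$$
The ungrouped mass is at most $2\eta V$. Summing over the awake copies gives
$$\sum_vp_v\mathbb E_t[s_{t,v}+2\eta s_{t,v}^2]\le\gamma_t+\eta VL+2\eta V+2\eta(2VL+2)\le\gamma_t+6\eta VL.\tag{6}$$

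Define $\Phi_t(\eta)=\eta^{-1}\ln\sum_vW_v\exp(\eta\sum_{t'\le t}s_{t',v})$, where the sum is over all copies. It is nondecreasing in $\eta$, and $\eta_t$ is nonincreasing in $t$. Hence
$$\sum_{t\le T}s_{t,v}-\frac{\ln(1/W_v)}{\eta_T}\le\Phi_T(\eta_T)\le\sum_{t\le T}\big(\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)\big).$$
Use $e^x\le1+x+2x^2$ for $x\le2$, and recall that sleeping copies score zero. The conditional mean of the $t$-th increment is then at most the left side of (6), multiplied by the share of the total weight held by awake copies. It is thus at most $\gamma_t+6\eta_tV_tL_t$. Finally, $\sum_{t\le T}\eta_tV_tL_t\le2\sqrt{HV_TL_TT}$. $\square$

### D. Proof of Theorem 1

Fix a round with at least one group, and write $f=f_t$. Let $\varphi_{j,k}$ be the mean of $f(Z_k)$ for the walk of $\mathcal G_j$ started at the random arm $X$. The mean reward of the round is
$$\bar\varphi=\mathbb E_tf(x_t)=\sum_{j,k}\pi_j\omega_k\varphi_{j,k}.$$
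Since $0\le c_k\le4n$, Lemma 2 gives $\mathbb E_tz_v^2\le3(64n^2+2)/\pi_j\le V/\pi_j$ for $v\in\mathcal G_j$. It also shows that $\mathbb E_tz_v$ is within $4n\delta\le1/t$ of
$$\bar z_v=\frac{\Gamma_{3n}(v)}\lambda+\bar a\sum_{k=n}^{3n-1}\Omega_k\Gamma_k(v)+a_v(\varphi_{j,3n}-\bar\varphi).\tag{7}$$

*The average score.* We average the three terms of (7) over grouped copies, with weights $p_v/P$. By Lemma 3(ii) and (iii), the first averages to at most $2G\delta/\lambda$.

For the second, summation by parts gives
$$\sum_{k=n}^{3n-1}\Omega_k(\varphi_{j,k+1}-\varphi_{j,k})=\sum_k\omega_k\varphi_{j,k}-\varphi_{j,n}.$$
By Lemma 3, its average is at most $\bar a(\bar\varphi-\mathbb E_tf(X)+G\delta)$.

By the choice of $X$ in step 4 and Lemma 3(ii), the third term averages to at most $\bar a(\mathbb E_tf(X)+G\delta-\bar\varphi)$.

The quantities $\bar\varphi$ and $\mathbb E_tf(X)$ cancel. What remains is at most $2G\delta/\lambda+2G\delta\le G/t^2$. Thus (5) holds.

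*The score of a good copy.* Let $v=(i,a)$ with $\frac1{8\kappa}<a\le\frac1{4\kappa}$, and put $\varepsilon_t=\varepsilon_\kappa(f_t,y_{t,i})$. Suppose first that $v\in\mathcal G_j$. By (1) and $\|U'_v-y_v\|\le\delta$,
$$\Gamma_k(v)\ge\mathbb E_t\Big[\Lambda_k\Big(\frac{f^*-f(Z_k)}\kappa-\frac{\varepsilon_t}\kappa-G\delta\Big)\Big].$$
Since $f^*-f(Z_k)\ge0$, Lemma 3(i) yields $\Gamma_k(v)\ge-3\lambda(\varepsilon_t/\kappa+G\delta)$ for all $k$, and
$$\Gamma_{3n}(v)/\lambda\ge a(f^*-\varphi_{j,3n})-3(\varepsilon_t/\kappa+G\delta).$$
Substitute these bounds in (7). Using $3+6n\lambda\le37L$, $37L\delta\le t^{-2}$ and the first claim of Lemma 4, we get
$$\mathbb E_ts_{t,v}\ge a\,\mathbb E_t[f_t^*-f_t(x_t)]-37L\varepsilon_t/\kappa-\gamma_t.\tag{8}$$
If $v$ is awake and ungrouped, its score is $1$ and (8) still holds. It sleeps for fewer than $1/(2a)$ rounds, and in each of them (8) fails by at most $a$. Therefore
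$$a\,\mathbb ER_T\le\mathbb E\sum_{t\le T}s_{t,v}+\frac{37L_T}\kappa\,\mathbb E\sum_{t\le T}\varepsilon_t+\sum_{t\le T}\gamma_t+\frac12.$$
Apply Lemma 4 and multiply by $1/a<8\kappa$. The bound follows from $W_v>w_i/(8\kappa)$, $\sqrt{V_TL_T}\le CdL_T^{7/2}$ and $\sum_{t\le T}\gamma_t\le2G+L_T$.

A round involves $O(N\ln(2t))$ awake copies, walks of length $O(dL^3)$, and linear algebra in dimension $m$. This gives the running time. $\square$

### E. Proof of Theorem 3

Fix a round and write $\Lambda=\Lambda_{3n}$, $Z=Z_{3n}$. Let $\mathbb E^j$ denote expectation for the walk of $\mathcal G_j$ before rejection, and let $\bar\Lambda=\mathbb E^j\Lambda\ge\lambda/4$. This number does not depend on $j$. The accepted sample has density $\Lambda/\bar\Lambda$ relative to that law.

The mean reward in group $j$ is thus $\varphi'_j=\mathbb E^j[\Lambda f(Z)]/\bar\Lambda$, and that of the round is $\bar\varphi=\sum_j\pi_j\varphi'_j$. After acceptance, $\rho_v/\Lambda$ has second moment $\mathbb E^j[\rho_v^2/\Lambda]/\bar\Lambda\le64/\lambda^2$. Hence $\mathbb E_tz_v^2\le V/\pi_j$. By Lemma 2, $\mathbb E_tz_v$ is within $4\delta/\lambda\le1/t$ of
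$$\bar z_v=\Gamma_{3n}(v)/\bar\Lambda+\varphi'_j-\bar\varphi.$$
By Lemma 3, the average of $\bar z_v$ over grouped copies is at most $8G\delta/\lambda\le G/t^2$. So (5) holds.

Concavity gives $\Gamma_{3n}(v)\ge\mathbb E^j[\Lambda(f(y_v)-G\delta-f(Z))]$, and therefore $\bar z_v\ge f(y_v)-\bar\varphi-G\delta$. It follows that
$$\mathbb E_ts_{t,i}\ge\mathbb E_t[f_t(y_{t,i})-f_t(x_t)]-\gamma_t.$$
This also holds when $i$ is ungrouped, since its score is then $1$. Sum over $t$ and apply Lemma 4. $\square$

### F. Proof of Theorem 2

In this proof $\|\cdot\|$ is Euclidean and $\mathcal X$ is the ball of radius $2\sqrt d$ about $0$. Let $y$ have a uniform direction and an independent length uniform on $[\sqrt d,2\sqrt d]$. Put $\theta=1/\kappa$ and $\tau=\theta^2/(2d^2)$.

*Step 1: the rewards.* With $r=\sqrt{1+\|y\|^2}$, define
$$\psi_y(x)=(r-\|x-y\|)_+^2,\qquad\ell_y(x)=1+\|x\|^2-\psi_y(x).$$
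Expanding gives $\ell_y(x)=2\langle y,x-y\rangle+\chi(\|x-y\|)$, where $\chi(u)=2ru$ for $u\le r$ and $\chi(u)=r^2+u^2$ otherwise. So $\ell_y$ is convex, $12\sqrt d$-Lipschitz on $\mathcal X$, and zero at $y$. Moreover,
$$5d\ge\ell_y(x)\ge2(r-\|y\|)\|x-y\|\ge\|x-y\|/r.$$
Since $r\le\sqrt{5d}$ and $\|y\|$ is uniform, for every $x$ and $u>0$,
$$\Pr(\ell_y(x)\le u)\le5u.\tag{9}$$

Let $h(u)=\min\{u^\theta,\tau^{\theta-1}u\}$. For $0<\alpha\le\tau/(48d)$ put
$$f_y(x)=\tfrac12-\alpha\big(h(\ell_y(x))-h(\ell_y(0))\big),\qquad\bar f=\mathbb E_yf_y.$$
These functions take values in $[\frac14,\frac34]$. As $h$ is $\tau^{-1}$-Lipschitz, they satisfy Assumption 1 with $G=1$.

The function $h$ is increasing, and $h((1-u)z)\le(1-u)^\theta h(z)\le(1-\theta u)h(z)$. Thus $f_y$ is $\kappa$-unimodal with peak $y$, and it is concave when $\kappa=1$. Since $h(u)\ge u$ on $[0,1]$, (9) with $u=1/10$ gives
$$\mathbb E_yh(\ell_y(x))\ge1/20\qquad\forall x.\tag{10}$$

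*Step 2: one arm says little about $y$.* Write $x=s\mathbf u$ with $s\ge0$ and $\|\mathbf u\|=1$, and let $g=\langle y,\mathbf u\rangle$. Each moment of $g$ is bounded independently of $d$. We have
$$\sqrt{\psi_y(x)}=\frac{(1-s^2+2sg)_+}{r+\|x-y\|}\le\frac{1+g^2}{\sqrt d}.\tag{11}$$

Let $D=(1+s^2)^\theta-h(\ell_y(x))\ge0$. If $\psi_y(x)\le1/2$, then $\ell_y(x)\ge1/2\ge\tau$ and $D\le2\theta\psi_y(x)$. The complementary event has probability at most $Cd^{-12}$, by (11) and Markov's inequality. On it we use
$$D\le5d\,\theta\ln\big(5d/\ell_y(x)\big)+\mathbb 1\{\ell_y(x)<\tau\}.$$
By (9), the logarithm has fourth moment at most $Cd^4$, and the indicator has mean at most $5\tau$. Cauchy–Schwarz and (11) give $\mathbb ED^2\le C\theta^2/d^2$. Applying this at $x$ and at $0$,
$$\operatorname{Var}_yf_y(x)\le C\alpha^2\theta^2/d^2.\tag{12}$$

Part (b) needs two more estimates, for $\kappa=1$. First,
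$$\Big|\sqrt{\psi_y(x)}-\sqrt{\psi_y(0)}\Big|\le\big|\|x-y\|-\|y\|\big|\le s(s+2|g|)/\sqrt d.$$
Together with (11), this yields
$$\operatorname{Var}_yf_y(x)\le C\alpha^2d^{-2}\min\{\|x\|^2,1\}.\tag{13}$$

Second, let $x_\perp$ be the component of $x$ orthogonal to $y$. Since $\|x-y\|\le4\sqrt d$,
$$\|x-y\|-\|y\|+\frac{\langle x,y\rangle}{\|y\|}\ge\frac{\|x_\perp\|^2}{8\sqrt d}.$$
Use $\chi(u)\ge2ru$, with equality at $u=\|y\|$, and the symmetry of $y$. For $d\ge2$ we obtain
$$\bar f(0)-\bar f(x)\ge\frac\alpha4\,\mathbb E\|x_\perp\|^2\ge\frac\alpha8\|x\|^2.\tag{14}$$
In this case $\bar f$ is concave with peak $0$.

*Step 3: the instances.* Let $y_{t,0}=0$, and let $y_{t,i}$, $1\le i\le N$, be independent copies of $y$. Under $\mathbb P_i$, $i\ge1$, the mean reward in round $t$ is $f_{y_{t,i}}$. Under $\mathbb P_0$ it is $\bar f$. By averaging, a lower bound for these random instances implies one for a deterministic instance. From here on, $\mathbb E_i$ denotes expectation under $\mathbb P_i$.

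Let $M_{t,i}$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ after $t$ rounds, and let $T_i$ be the first time it exceeds $\sqrt N$. Define
$$q_{t,i}=M_{t-1,i}\,\mathbb 1\{T_i\ge t\}/N\le N^{-1/2}.$$
These weights are independent of the predictions of round $t$. They satisfy $\mathbb E_0\sum_iq_{t,i}\le1$, and hence $\mathbb E_0\sum_iq_{t,i}^2\le N^{-1/2}$.

Let $\phi(x,y)$ be any of the three functions $(f_y(x)-\bar f(x))/\alpha$, its square, and $h(\ell_y(x))$. Each is bounded by, and Lipschitz in $x$ with constant, some $A=(2\kappa d)^{O(1)}$. Condition on the weights, and apply Hoeffding's inequality on a $1/N$-net of $\mathcal X$ with at most $(CN\sqrt d)^d$ points. The squared discretization error is at most $4A^2(\sum_iq_{t,i})^2/N^2\le4A^2\sum_iq_{t,i}^2$. Therefore
$$\mathbb E_0\sup_x\Big(\sum_iq_{t,i}\big(\phi(x,y_{t,i})-\mathbb E_y\phi(x,y)\big)\Big)^2\le\frac{CA^2d\ln(dN)}{\sqrt N}\le\zeta^2,\tag{15}$$
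where $\zeta=N^{-1/6}$. Here and below we take the exponent in the hypotheses on $N$ and $T$ large enough. The supremum allows us to use (15) at $x=x_t$, although $x_t$ depends on the predictions.

*Step 4: little information forces regret.* Let $\mathrm{kl}$ be the Bernoulli relative entropy. The chain rule and a change of measure give
$$\mathcal I:=\frac1N\sum_{i=1}^N\mathbb E_i\ln M_{T_i\wedge T,i}=\sum_{t\le T}\mathbb E_0\sum_iq_{t,i}\,\mathrm{kl}\big(f_{y_{t,i}}(x_t),\bar f(x_t)\big).$$
On $[\frac14,\frac34]$ we have $\mathrm{kl}(a,b)\le6(a-b)^2$. So (15) implies
$$\mathcal I\le6\sum_{t\le T}\mathbb E_0\Big[\Big(\sum_iq_{t,i}\Big)\operatorname{Var}_yf_y(x_t)\Big]+6\alpha^2T\zeta,\tag{16}$$
where the variance is over a fresh $y$.

Suppose that $\mathcal I\le\frac18\ln N$. The negative part of $\ln M_{T_i\wedge T,i}$ has $\mathbb P_i$-mean at most $\mathbb E_i[1/M_{T_i\wedge T,i}]=1$. Hence
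$$\frac{\ln N}2\cdot\frac1N\sum_i\mathbb P_i(T_i\le T)\le\mathcal I+1\le\frac{\ln N}4.$$
It follows that $\mathbb E_0\sum_iq_{t,i}=\frac1N\sum_i\mathbb P_i(T_i\ge t)\ge\frac12$ for all $t\le T$. By (10) and (15),
$$\frac1N\sum_i\mathbb E_iR_T\ge\alpha\sum_{t\le T}\mathbb E_0\sum_iq_{t,i}\,h(\ell_{y_{t,i}}(x_t))\ge\alpha T\Big(\frac1{40}-\zeta\Big)\ge\frac{\alpha T}{50}.\tag{17}$$

*Step 5: proof of (a).* Take $\alpha=c\kappa d\sqrt{\ln N/T}$, which is at most $\tau/(48d)$ by the hypothesis on $T$. Since $\zeta\le\theta^2/d^2$, (12) and (16) give $\mathcal I\le C\alpha^2\theta^2T/d^2\le\frac18\ln N$ for small $c$. Now apply (17).

*Step 6: proof of (b).* Take $\alpha=cd^2\ln N/B$. Then $\alpha\sqrt T\le d\ln N$, so $\alpha$ is again admissible. Under $\mathbb P_0$, predictor $0$ is exact, and (14) gives
$$\sum_{t\le T}\mathbb E_0\|x_t\|^2\le8B/\alpha.$$

The $\mathbb P_0$-martingale $\bar M_t=\frac1N\sum_iM_{t\wedge T_i,i}$ starts at $1$ and has increments
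$$\sum_iq_{t,i}\big(f_{y_{t,i}}(x_t)-\bar f(x_t)\big)\cdot\frac{Y_t-\bar f(x_t)}{\bar f(x_t)(1-\bar f(x_t))}.$$
By (15), $\mathbb E_0(\bar M_t-1)^2\le6\alpha^2T\zeta^2$ for $t\le T$. Also $\sum_iq_{t,i}\le1+|\bar M_{t-1}-1|$. Substituting these bounds and (13) in (16),
$$\mathcal I\le\frac{C\alpha B}{d^2}+C\alpha^2T(1+\alpha\sqrt T)\zeta\le Cc\ln N+C(d\ln N)^3N^{-1/6}.$$
For small $c$, the hypothesis on $N$ makes this at most $\frac18\ln N$. Inequality (17) completes the proof. $\square$
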